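# On the Time Cost of Converging in Recurrent Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over undirected graphs, a recurrent graph neural network (RGNN) that stops on a global halting signal can be replaced by one whose feature vectors reach a fixed point, provided its classifier is invariant under graded bisimulation (Bollen and Vansummeren 2026). We ask how many iterations this replacement must cost. We give a classifier that a halting ReLU network with sum aggregation computes in $O(\log n/\log\log n)$ iterations on $n$-vertex graphs, and that no converging RGNN, whatever its aggregation and combination functions, computes in $o(n)$ iterations. Both bounds are optimal: halting time $o(\log n/\log\log n)$ always yields converging time $n^{o(1)}$, and converging time $O(n)$ suffices for every invariant classifier. We also determine the trade-off below this threshold. For example, halting time $(\log n)^\gamma$ with $0<\gamma<1$ corresponds to converging time $(\log n)^{\gamma/(1-\gamma)}$. The same gaps separate output-converging from halting RGNNs. They vanish for classifiers definable in monadic second-order logic, whose optimal time is either constant under all three semantics or linear under all three.

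## 1 Introduction

A graph neural network (GNN) computes by message passing: in each layer, a vertex receives a summary of its neighbours' feature vectors and uses it to update its own. A recurrent GNN (RGNN) applies one layer repeatedly, so it needs a rule that says when the result is available. A *converging* RGNN runs until no feature vector changes, in the spirit of Scarselli et al. (2009). An *output-converging* RGNN only promises that its classifications eventually stop changing, following Pflueger et al. (2024). A *halting* RGNN stops at the first iteration in which all vertices signal that they are ready (Bollen et al. 2025).

Bollen and Vansummeren (2026) compared these semantics by expressive power. They proved that, over undirected graphs, every halting RGNN that is invariant under graded bisimulation has a converging equivalent. In their traffic-light protocol, vertices pause and are later woken by their neighbours. Their correctness proof shows that $k$ halting iterations on $n$ vertices are simulated in $O(nk)$ iterations. This bound gives nothing sublinear, however quickly the original network halts.

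In this paper, we ask whether such a loss is inherent. If a classifier can be computed by halting after few iterations, can it also be computed by converging after few iterations? The converging network may be designed from scratch, and need not simulate the halting one.

The loss is inherent, and it can be exponential. Our main result (Theorem 1) determines the worst-case trade-off. At its extreme, a ReLU network halts in $O(\log n/\log\log n)$ iterations while no equivalent network converges in $o(n)$ iterations. This is the largest possible gap (Corollary 1). Passing from output-convergence to halting can be just as expensive. Neither gap can be seen within monadic second-order logic (MSO), and in particular within the graded modal μ-calculus (Theorem 3).

The main difficulty in the lower bound is that the halting network must be fast on *every* graph. It may therefore keep running only while it finds evidence that the graph is very large. We hide such evidence in a sequence of gadgets that initially look like small graphs. Under the halting semantics, each gadget keeps the run alive until the next one has found its evidence. A fast converging network must bring the gadgets to rest before this happens.

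Sections 2 and 3 fix the definitions, and Section 4 states the results. Section 5 constructs fast converging networks, Section 6 proves the separations, and Section 7 treats MSO. Sections 8 and 9 cover earlier work and the scope of the results.

## 2 Preliminaries

We write $\mathbb N_+$ for the positive integers and $\{\!\{\cdot\}\!\}$ for multisets.

**Graphs.** A *graph* $G=(V,E,\lambda)$ over a finite label set $X$ has a finite non-empty vertex set, a symmetric edge relation, possibly with loops, and a labelling $\lambda:V\to X$. We write $|G|$ for $|V|$, $\mathrm{nbr}(v)$ for the set of neighbours of $v$, and $\deg v$ for $|\mathrm{nbr}(v)|$. A *pointed graph* is a pair $(G,v)$. The *ball* of radius $t$ around $v$ is the pointed subgraph induced by the vertices within distance $t$ of $v$.

A walk $v_0\dots v_t$ is *non-backtracking* if $v_{j+1}\ne v_{j-1}$ for $0<j<t$. The *unfolding* $\mathrm{Unf}_t(G,v)$ is the tree of non-backtracking walks of length at most $t$ from $v$. Each walk carries the label of its last vertex, and the tree is pointed at its root.

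**Vertex Classifiers.** A *classifier* $f$ assigns a bit $f(G,v)$ to every pointed graph. A *graded bisimulation* between two graphs is a relation $Z$ such that related vertices have equal labels and admit a bijection between their neighbourhoods that is contained in $Z$. We call $f$ *invariant* if it agrees on any two vertices related by a graded bisimulation.

**Colours.** The *colour of level $t$* of a vertex is defined by
$$\chi_0(G,v)=\lambda(v),\qquad \chi_{t+1}(G,v)=\big(\chi_t(G,v),\ \{\!\{\chi_t(G,u)\mid u\in\mathrm{nbr}(v)\}\!\}\big).$$
We omit $G$ when it is clear. We use three standard facts (see Krebs and Verbitsky 2015; Grohe 2021).

- **(C1)** $\chi_t(v)$ depends only on the ball of radius $t$ around $v$. It determines $t$ and every $\chi_s(v)$ with $s\le t$.
- **(C2)** The root of $\mathrm{Unf}_t(G,v)$ has colour $\chi_t(G,v)$, and this colour determines $\mathrm{Unf}_t(G,v)$ up to isomorphism.
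- **(C3)** If $\chi_t(G,v)=\chi_t(G',v')$ for some $t\ge|G|+|G'|$, then $v$ and $v'$ are related by a graded bisimulation and have equal colours at every level.

For each colour $\chi$, we fix a pointed graph $\mathrm{rep}(\chi)$ with as few vertices as possible whose point has colour $\chi$.

**Definition 1 (Radius).** For an invariant classifier $f$, let $\mathrm{rad}_f(n)$ be the least $r$ such that $\chi_r(G,v)=\chi_r(G',v')$ implies $f(G,v)=f(G',v')$ whenever $|G|,|G'|\le n$.

The radius is non-decreasing, and it is at most $2n$ by (C3).

## 3 Recurrent Graph Neural Networks

We use the models of Bollen and Vansummeren (2026) and add a measure of time.

**Definition 2 (RGNN).** An *RGNN* of dimension $d$ consists of functions $\mathrm{In}:X\to\mathbb R^d$, $\mathrm{CMB}:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ and $\mathrm{Out}:\mathbb R^d\to\{0,1\}$, and a function $\mathrm{AGG}$ from finite multisets over $\mathbb R^d$ to $\mathbb R^d$. Its *run* on $G$ is given by $H_0(v)=\mathrm{In}(\lambda(v))$ and
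$$H_{t+1}(v)=\mathrm{CMB}\big(H_t(v),\mathrm{AGG}\{\!\{H_t(u)\mid u\in\mathrm{nbr}(v)\}\!\}\big).$$

By induction, $H_t(v)$ is a function of $\chi_t(v)$.

**Definition 3 (Semantics and time).** The *time* of an RGNN on $G$ is the least $t$ satisfying the relevant condition below. Such a $t$ must exist on every graph.

- *Converging:* $H_{t+1}=H_t$.
- *Output-converging:* $\mathrm{Out}(H_s(v))=\mathrm{Out}(H_t(v))$ for all $v$ and all $s\ge t$.
- *Halting*, with an additional function $\mathrm{Hlt}:\mathbb R^d\to\{0,1\}$: $\mathrm{Hlt}(H_t(v))=1$ for all $v$.

The network *expresses* the classifier $(G,v)\mapsto\mathrm{Out}(H_t(v))$. We write $T_{\mathcal N}(n)$ for the maximum time of the network $\mathcal N$ on graphs with at most $n$ vertices.

An RGNN is *simple* if $\mathrm{AGG}$ is summation, $\mathrm{CMB}$ is a feedforward ReLU network, and $\mathrm{Out}$ and $\mathrm{Hlt}$ each test whether such a network returns a non-negative value. A simple halting RGNN meets the *range condition* if the network defining $\mathrm{Hlt}$ only returns $\pm1$ during runs. It meets the *bounded-change condition* if feature components change by at most a constant per iteration.

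Bollen and Vansummeren (2026, Propositions 2 and 3) give two translations. The first turns a converging RGNN into a halting one that uses one more iteration. The second turns a halting RGNN with an invariant classifier into a converging one, and it preserves simplicity under the two conditions above.

**Protocols.** A *protocol* has a countable set of states, an initial state for each label, and a readout bit for each state. The next state of a vertex is a function of its own state and the multiset of its neighbours' states. Every protocol is an RGNN of dimension one: number the states and their finite multisets, let $\mathrm{AGG}$ return the number of the multiset, and let $\mathrm{CMB}$ apply the transition function.

**Proposition 1.** *Let $f$ be an invariant classifier.*

1. *If a converging or output-converging RGNN $\mathcal N$ expresses $f$, then $\mathrm{rad}_f(n)\le T_{\mathcal N}(n)$.*
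2. *If a halting RGNN $\mathcal H$ expresses $f$, then $\mathrm{rad}_f(n)\le T_{\mathcal H}(2n)$.*
3. *Some output-converging RGNN expresses $f$ in time $\mathrm{rad}_f(n)$.*

*Proof.* For item 1, the output on every graph with at most $n$ vertices can be read at time $T_{\mathcal N}(n)$.

For item 2, let $|G|,|G'|\le n$ and run $\mathcal H$ on their disjoint union. It halts by time $T_{\mathcal H}(2n)$, so vertices with equal colours of that level receive equal outputs. By invariance, these outputs are the values of $f$ in $G$ and $G'$.

For item 3, use the protocol whose state at time $t$ is $\chi_t(v)$ and whose readout is $f(\mathrm{rep}(\chi_t(v)))$. The representative has at most $|G|$ vertices, so the readout is correct once $t\ge\mathrm{rad}_f(|G|)$. ∎

Up to doubling $n$ or adding one iteration, output-converging is therefore at least as fast as halting, and halting is at least as fast as converging.

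## 4 Main Results

We describe the trade-off by pairs of time bounds. For a non-decreasing $g:\mathbb N_+\to\mathbb N_+$ with $g(1)\ge2$, let
$$\mathrm{fast}_g(n)=\min\{k\ge1\mid g(k)^k\ge n\}.$$
We call $g$ a *gauge* if, in addition, $g(k)/k$ is non-decreasing. In that case, let
$$\mathrm{slow}_g(n)=\min\{k\ge1\mid g(k)\ge n\}.$$
The following examples hold up to constant factors.

| $g(k)$ | $\mathrm{fast}_g(n)$ | $\mathrm{slow}_g(n)$ |
|---|---|---|
| $2k$ | $\log n/\log\log n$ | $n$ |
| $2k^m$, for $m\in\mathbb N_+$ | $\log n/\log\log n$ | $n^{1/m}$ |
| $k\lceil 2^{k^{(1-\gamma)/\gamma}}\rceil$, for $0<\gamma<1$ | $(\log n)^\gamma$ | $(\log n)^{\gamma/(1-\gamma)}$ |
| $2^{2^k}$ | $\log\log n$ | $\log\log n$ |

**Theorem 1.** *Let $g$ be a gauge.*

1. *Every invariant classifier expressible in time $o(\mathrm{fast}_g)$, under any of the three semantics, is expressible by a converging RGNN in time $o(\mathrm{slow}_g)$.*
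2. *Some invariant classifier is expressible by a halting RGNN in time $O(\mathrm{fast}_g)$, but by no converging RGNN in time $o(\mathrm{slow}_g)$.*
3. *Some invariant classifier is expressible by an output-converging RGNN in time $O(\mathrm{fast}_g)$, while every halting RGNN expressing it takes time $\Omega(\mathrm{slow}_g)$.*

The theorem rests on two propositions, proved in Sections 5 and 6.

**Proposition 2.** *Let $f$ be invariant with $\mathrm{rad}_f(n)=o(\log n)$. For $\Delta\ge2$, let $R(\Delta)$ be the least $r\ge1$ such that*
$$\mathrm{rad}_f(\Delta^{j+2})\le j\quad\text{for all } j\ge r.$$
*Then there is a converging RGNN expressing $f$ that, for every $\Delta\geq 2$, takes time at most $4R(\Delta)+1$ on all graphs of degree at most $\Delta$.*

**Proposition 3.** *Let $g:\mathbb N_+\to\mathbb N_+$ be non-decreasing with $g(1)\ge2$, and put $n_k=2g(k)+2k+7$. There are invariant classifiers $f_O$ and $f_H$ over three labels with the following properties.*

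1. *An output-converging RGNN expresses $f_O$ in time $O(\mathrm{fast}_g)$. Every halting RGNN $\mathcal H$ expressing $f_O$ has $T_{\mathcal H}(n_k)\ge k/2$ for $k=2,4,8,\dots$*
2. *A halting RGNN expresses $f_H$ in time $O(\mathrm{fast}_g)$. No converging RGNN $\mathcal C$ expressing $f_H$ has $T_{\mathcal C}(n_k)=o(k)$.*

*If $g(k)=2k$ or $g(k)=2$, both fast networks can be taken simple, with the halting one meeting the range and bounded-change conditions.*

*Proof of Theorem 1.* For item 1, note that $\mathrm{fast}_g(2n)\le\mathrm{fast}_g(n)+1$. Proposition 1 then gives $\mathrm{rad}_f=o(\mathrm{fast}_g)$, which is $o(\log n)$. Fix $0<\varepsilon\le1/3$, and choose $k_0$ such that $\mathrm{rad}_f(g(m)^m)\le\varepsilon m$ for all $m\ge k_0$. Given $\Delta\geq 2$, put $k=\max(k_0,\mathrm{slow}_g(\Delta))$. For an integer $j\ge\varepsilon k$ and $m=\max(k,j+2)$, we have
$$\mathrm{rad}_f(\Delta^{j+2})\le\mathrm{rad}_f(g(m)^m)\le\varepsilon m\le j.$$
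Hence $R(\Delta)\le\lceil\varepsilon k\rceil$, and so $R=o(\mathrm{slow}_g)$. Degrees are at most $n$, so Proposition 2 gives the claim.

For a gauge and $k\ge2$, we have $g(k)\ge2k$, and thus $n_k\le5g(k)\le g(5k)$. Time $o(\mathrm{slow}_g)$ therefore implies $T(n_k)=o(k)$, and item 2 follows from Proposition 3. For item 3 and large $n$, take the largest power of two $k$ with $5k<\mathrm{slow}_g(n)$. Then $n_k<n$, so $T_{\mathcal H}(n)\ge k/2\ge\mathrm{slow}_g(n)/20$. ∎

The trade-off ends at linear time.

**Theorem 2.** *Every invariant classifier is expressible by a converging RGNN in time at most $13n$.*

**Corollary 1.** *Some invariant classifier is expressible by a simple halting RGNN in time $O(\log n/\log\log n)$, but by no converging RGNN in time $o(n)$. Neither bound can be improved: for invariant classifiers, halting time $o(\log n/\log\log n)$ implies converging time $n^{o(1)}$, and converging time $O(n)$ is always attainable.*

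*Proof.* The separation is Proposition 3 with $g(k)=2k$. The network of Proposition 2 does not depend on the gauge, so the proof of Theorem 1 applies to it with $g(k)=2k^m$ for every $m$. The last claim is Theorem 2. ∎

Finally, these gaps require classifiers outside MSO.

**Theorem 3.** *Let $f$ be invariant and MSO-definable. Either $f$ is expressible in time $O(1)$ under all three semantics, or its optimal time is $\Theta(n)$ under all three.*

## 5 From Locality to Converging

In both protocols of this section, a vertex $v$ stores its colour $\chi_\ell(v)$ for some *level* $\ell$, initially $0$. If no neighbour has a level below $\ell$, then by (C1) it can compute $\chi_{\ell+1}(v)$ in one iteration. We call this step *rising*. The protocols differ in how they decide when to stop rising.

### 5.1 Sublogarithmic Radius

Let $f$ and $R$ be as in Proposition 2, and put $R(0)=R(1)=R(2)$. The function $R$ is finite and non-decreasing. In a graph $G$, define
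$$\rho(v)=\max\{R(\deg u)\mid \mathrm{dist}(u,v)\le R(\deg u)\}.$$
Each vertex $u$ thus asks the vertices within distance $R(\deg u)$ to look that far. The next lemma shows that no other requests are needed.

**Lemma 1.** $f(G,v)=f(\mathrm{Unf}_{\rho(v)}(G,v))$.

*Proof.* Let $j\ge\rho(v)$. Every $u$ within distance $j$ of $v$ has $R(\deg u)\le j$, since otherwise $u$ would contribute a value above $j$ to $\rho(v)$. Let $D$ be the maximum of $2$ and the degrees of these vertices. Then $R(D)\le j$, so $\mathrm{rad}_f(D^{j+2})\le j$.

The trees $\mathrm{Unf}_j(G,v)$ and $\mathrm{Unf}_{j+1}(G,v)$ have at most $1+D+\dots+D^{j+1}\le D^{j+2}$ vertices. Their roots have the same colour of level $j$, so $f$ agrees on them. It follows that $f(\mathrm{Unf}_j(G,v))$ is constant for $j\ge\rho(v)$.

Now take $D=\max(2,|G|)$ and $j\ge\max(\rho(v),R(D))$. Both $G$ and $\mathrm{Unf}_j(G,v)$ have at most $D^{j+2}$ vertices, so by (C2) this constant is $f(G,v)$. ∎

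*Proof of Proposition 2.* Besides its colour, each vertex stores a finite set of *tokens* $(r,s)$, initially empty. In every iteration, $v$ adds the token $(R(\deg v),0)$. It also adds $(r,s+1)$ for each token $(r,s)$ of a neighbour with $s<2r$. Its *target* $\sigma(v)$ is the maximum of $2r-s$ over its tokens, or $0$ if it has none. It rises when its level is below its target and no neighbour has a lower level.

Suppose all degrees are at most $\Delta$. From time $t_0=2R(\Delta)+1$ on, $v$ holds exactly the tokens $(R(\deg u),s)$ for which there is a walk of length $s\le2R(\deg u)$ from $u$ to $v$. The largest $r$ among its tokens with $s\le r$ is then $\rho(v)$, and
$$\rho(v)\le\sigma(v)\le2R(\Delta).$$
Every token with $2r-s>0$ is forwarded, so the final targets of adjacent vertices differ by at most one. Targets never decrease, so no level exceeds its final target.

We claim that at time $t_0+i$ every $v$ has level at least $\min(i,\sigma(v))$. For the inductive step, it suffices to consider a vertex at level exactly $i<\sigma(v)$. Its neighbours have targets at least $i$, and hence levels at least $i$, so it rises.

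At time $4R(\Delta)+1$, all levels therefore equal their targets and the run has converged. By (C1) and (C2), the final state of $v$ determines $\mathrm{Unf}_{\rho(v)}(G,v)$. The readout returns the value of $f$ on this tree, which is correct by Lemma 1. ∎

### 5.2 Arbitrary Radius

Call a colour $\chi$ of level $\ell$ *ripe* if $\ell>2|\mathrm{rep}(\chi)|$. The next protocol raises levels until all colours are ripe. To avoid a long series of small increases, it uses the current time as the next target. A running clock would prevent convergence, so vertices recover the time from stamps in the manner of Lamport (1978).

*Proof of Theorem 2.* A vertex stores a colour $\chi$ of level $\ell$, a target $\sigma$ and a stamp $\tau$. Initially $\ell=\sigma=\tau=0$. Let $\tau'$ be one more than the largest stamp at the vertex or its neighbours. The vertex applies the first of these rules whose condition holds:

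- **(R1)** If a neighbour has a larger target, adopt the largest such target.
- **(R2)** If $\ell<\sigma$ and no neighbour has a level below $\ell$, rise.
- **(R3)** If $\ell=\sigma$ and $\chi$ is not ripe, set $\sigma:=\tau'$.

Applying any rule also sets $\tau:=\tau'$. If no rule applies, the state is unchanged. The readout is $f(\mathrm{rep}(\chi))$.

*Stamps.* A vertex that applies a rule in iteration $t$, the step from time $t-1$ to time $t$, has $\tau'=t$. This is clear for $t=1$. For $t>1$, the vertex or a neighbour applied a rule in iteration $t-1$, since otherwise the same condition would already have held then. By induction, the largest stamp it sees is $t-1$. Consequently, targets never decrease, and $\ell\le\sigma\le t$ at time $t$.

*Time.* Fix a connected component $\Gamma$ of a graph with at most $n$ vertices. We claim that if (R3) is not applied in $\Gamma$ during iterations $t+1,\dots,2t+n$, then $\Gamma$ has converged by time $2t+n$.

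After the first $n-1$ of these iterations, all targets in $\Gamma$ equal their maximum $\sigma^*\le t$. From then on, all vertices of minimum level rise in each iteration, until that level is $\sigma^*$. This takes at most $t$ iterations. In iteration $2t+n$, only (R3) could apply, and by assumption it does not. This proves the claim.

Taking $t=2n$, either $\Gamma$ has converged by time $5n$, or (R3) is applied in an iteration between $2n+1$ and $5n$. In the second case, all targets in $\Gamma$ exceed $2n$ by time $6n$. Every colour of level above $2n$ occurring in the graph is ripe, so (R3) is never applied in $\Gamma$ again. Taking $t=6n$ gives convergence by time $13n$.

*Output.* At the fixed point, all targets in $\Gamma$ are equal by (R1). All levels equal this target $\ell$, by (R2) applied to a vertex of minimum level. All colours are ripe by (R3).

Fix $v\in\Gamma$, let $(B,x)=\mathrm{rep}(\chi_\ell(v))$, and put
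$$Z=\{(u,y)\mid u\in\Gamma,\ y\in B,\ \chi_\ell(G,u)=\chi_\ell(B,y)\}.$$
For $(u,y)\in Z$, the labels agree, and some bijection $\mathrm{nbr}(u)\to\mathrm{nbr}(y)$ preserves colours of level $\ell-1$. Suppose it maps $u'$ to $y'$, and let $(B',x')=\mathrm{rep}(\chi_\ell(u'))$. Then $x'$ and $y'$ have the same colour of level $\ell-1$, and ripeness gives $|B|+|B'|\le\ell-1$. By (C3), they also have the same colour of level $\ell$, so $(u',y')\in Z$.

Thus $Z$ is a graded bisimulation containing $(v,x)$, and the readout $f(B,x)$ equals $f(G,v)$. ∎

## 6 Separating the Three Semantics

Throughout this section, $g$ and $n_k$ are as in Proposition 3, and gadget indices $k\ge2$ are powers of two.

### 6.1 The Wake-Up Problem

A vertex does not know the size of its graph. If its colour also occurs in a small graph, a fast converging RGNN must bring it to rest early. Afterwards, only a change at a neighbour can wake it. In a halting RGNN, by contrast, a single vertex that is not ready keeps every vertex computing.

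We exploit this with gadgets $W_2,W_4,W_8,\dots$ Before iteration $k/2$, the gadget $W_k$ looks like a graph with $n_k$ vertices. After $O(k)$ iterations, it reveals that the graph has at least $g(k)^k$ vertices. This allows a halting network to double its running time, which is enough for $W_{2k}$ to make its own discovery.

In a fast converging network, every sufficiently large gadget is at rest before it discovers anything. Finitely many small gadgets may remain active for longer, and we isolate them behind a long path.

### 6.2 Witnesses

The labels are *hub*, *plain* and *marked*. We write $\mathrm{Hub}$ and $\mathrm{Mark}$ for the sets of hubs and marked vertices. For $P\subseteq V$, let $\Diamond_bP$ be the set of vertices with at least $b$ neighbours in $P$, and let $\mathrm{Near}_r(P)$ be the set of vertices within distance $r$ of $P$. Define
$$\mathrm{Shrink}_b(P)=\mathrm{Hub}\cap\Diamond_b(P\setminus\Diamond_2Q),\qquad\text{where }Q=\mathrm{Hub}\cap\Diamond_bP.$$
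The *witnesses of scale $k$* are obtained by applying this operator $k$ times:
$$\mathrm{Wit}_k=\mathrm{Shrink}_{g(k)}^{\,k}\big(\mathrm{Hub}\cap\mathrm{Near}_k(\mathrm{Mark})\big).$$

**Definition 4 (Relay).** A *relay of length $i\ge1$* is a sequence $v_1,\dots,v_i$ such that $v_j\in\mathrm{Wit}_{2^j}$ for all $j$, and
$$\mathrm{dist}(v_{j-1},v_j)\le2^{j+1}+i\qquad\text{for }2\le j\le i.$$

The classifier $f_O$ accepts the vertices in $\bigcup_{i\ge1}\mathrm{Wit}_{2^i}$. The classifier $f_H$ accepts the last vertices of relays. Both are built from the labels using the operators $\Diamond_b$, Boolean operations and countable unions, so both are invariant. Both reject every vertex whose component has no marked vertex.

### 6.3 Construction

Put $b=g(k)$. Finite regular graphs of any degree at least three and arbitrarily large girth exist (Erdős and Sachs 1963). Choose a $(b+1)$-regular graph $F$ of girth greater than $2k+2$, and adjacent vertices $z,y$ of $F$. The *gadget* $W_k$ consists of:

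- $b+2$ disjoint copies of $F$, all of whose vertices are hubs; and
- for each vertex $x$ of $F$, a *leg*: a path on $k$ new vertices, at *positions* $1,\dots,k$, whose first vertex is adjacent to all $b+2$ copies of $x$.

Hubs have position $0$, and the vertex at position $k$ is the *tip* of its leg. The tip belonging to $x$ is marked if $\mathrm{dist}_F(z,x)=k$. All other leg vertices are plain. The tips belonging to $z$ and $y$ are the *entry* and the *exit*, and both are plain. We write $z_k$ for one fixed copy of $z$.

We say that $W_k$ is *embedded* in $G$ if it is an induced subgraph and the following hold. At most one edge leaves $W_k$ at the entry, at most one at the exit, and none elsewhere. Each leaving edge leads into a path of at least $k/2-1$ plain vertices of degree two in $G$.

A *lollipop* is a clique of $b+2$ hubs together with one leg of $k$ vertices, whose first vertex is adjacent to all the hubs. In the *marked* lollipop, the tip is marked and the rest of the leg is plain. In the *unmarked* lollipop, the entire leg is plain. Let $U_k$ be the disjoint union of the two lollipops and a triangle of plain vertices. Then $|U_k|=n_k$.

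### 6.4 Correctness

We state four lemmas and then prove them. The first two give the fast networks, and the last two give the lower bounds.

**Lemma 2 (Size).** *If $\mathrm{Wit}_k\ne\emptyset$ in $G$, then $k\le\mathrm{fast}_g(|G|)$.*

**Lemma 3 (Speed).** *The two fast networks of Proposition 3 exist and have the stated simplicity properties.*

**Lemma 4 (Disguise).** *Suppose $W_k$ is embedded in $G$. Then $z_k\in\mathrm{Wit}_k$. For $t<k/2$, the colour $\chi_t(G,u)$ of every $u\in W_k$ occurs in $U_k$, and $\chi_t(G,z_k)$ is the colour of a hub of the unmarked lollipop.*

In a run, call $u$ *quiet at time $t$* if $H_{t+1}(u)=H_t(u)$.

**Lemma 5 (Rest).** *Suppose every vertex $u$ is quiet throughout a non-empty finite interval $I(u)$ of times, and the intervals of adjacent vertices intersect. Then every $u$ is quiet at all times $t\ge\min I(u)$.*

*Proof of Lemma 2.* In the definition of $\mathrm{Shrink}_b(P)$, put $P'=P\setminus\Diamond_2Q$. Every vertex of $\mathrm{Shrink}_b(P)$ lies in $Q$ and has at least $b$ neighbours in $P'$. Every vertex of $P'$ has at most one neighbour in $Q$. Counting adjacent pairs gives $b\,|\mathrm{Shrink}_b(P)|\le|P|$. A witness of scale $k$ therefore implies $|G|\ge g(k)^k$, and $g(k)^k$ is strictly increasing in $k$. ∎

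*Proof of Lemma 3.* Consider programs with finitely many counters and finitely many registers holding vertex sets. The label sets are initially in registers. An instruction can:

- increment or decrement a counter, or branch on whether it is zero;
- assign a Boolean combination of registers to a register;
- assign $\Diamond_cP$ to a register, where $c$ is a counter and $P$ a register; or
- load $g(c)$ into a counter.

The control flow does not depend on the graph. A protocol can thus execute one instruction per iteration, with every vertex storing the instruction pointer, the counters and its own bit of each register. Such a program computes $\mathrm{Near}_r(P)$ in $O(r)$ instructions and $\mathrm{Wit}_k$ in $O(k)$ instructions. The functions $\mathrm{Out}$ and $\mathrm{Hlt}$ read two registers $\mathit{Result}$ and $\mathit{Ready}$, both initially empty.

For $f_O$, stage $i=1,2,\dots$ adds $\mathrm{Wit}_{2^i}$ to $\mathit{Result}$, using $O(2^i)$ instructions. By Lemma 2, the output changes only in stages with $2^i\le\mathrm{fast}_g(n)$. These stages end by time $O(\mathrm{fast}_g(n))$.

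For $f_H$, stage $i=1,2,\dots$ performs the following steps.

1. Set $A:=\mathrm{Wit}_2$.
2. For $j=2,\dots,i$, set $A:=\mathrm{Wit}_{2^j}\cap\mathrm{Near}_{2^{j+1}+i}(A)$.
3. Set $\mathit{Result}:=\mathit{Result}\cup A$.
4. Set $\mathit{Ready}:=V\setminus\mathrm{Wit}_{2^i}$, and then $\mathit{Ready}:=\emptyset$.

This stage adds exactly the last vertices of relays of length $i$. It uses $\sum_{j\le i}O(2^j+i)=O(2^i)$ instructions. The network halts in the first stage $i$ with $\mathrm{Wit}_{2^i}=\emptyset$. By Lemma 2, this stage exists and satisfies $2^{i-1}\le\mathrm{fast}_g(n)$. Every relay of length at least $i$ would contain a witness of scale $2^i$, so there is none, and the output is $f_H$.

Suppose now that $g(k)=2k$ or $g(k)=2$. The load instruction is needed once per computation of $\mathrm{Wit}_k$, and can be replaced by a loop of $O(k)$ counter instructions. Store the instruction pointer as a one-hot vector and the counters as integers.

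On integers, $\theta(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$ is the indicator of $x\ge1$. The zero test is $1-\theta(c)$. Membership in $\Diamond_cP$ is $\theta(a-c+1)$, where $a$ is the sum of the neighbours' $P$-bits. Every new bit is a Boolean function of the old bits and these tests. Every new counter value is the old value plus a difference of two such Boolean functions. Negation and conjunction are $1-x$ and $\mathrm{ReLU}(x+y-1)$, so the update is a ReLU network with sum aggregation.

Each component changes by at most one per iteration. The readout and halting networks are $2x-1$ for the appropriate bit $x$, so the range condition also holds. ∎

*Proof of Lemma 4.* Let $S_m$ be the set of vertices at distance $m$ from $z$ in $F$. A hub of $W_k$ is at distance $k$ from its own tip. It is farther from all other tips and from all vertices outside $W_k$. Thus $\mathrm{Hub}\cap\mathrm{Near}_k(\mathrm{Mark})$ meets each copy of $F$ in $S_k$.

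On sets of hubs, $\mathrm{Shrink}_b$ depends only on edges between hubs, so it acts on each copy of $F$ separately. Let $1\le m\le k$. By the girth bound, every vertex of $S_{m-1}$ has at least $b\ge2$ neighbours in $S_m$, and every other vertex of $F$ has at most one. Moreover, every vertex of $S_m$ has exactly one neighbour in $S_{m-1}$. Hence $\mathrm{Shrink}_b(S_m)=S_{m-1}$, and $z_k\in\mathrm{Wit}_k$.

For the colours, consider a vertex at position $p<k$, in $W_k$ or in a lollipop. Its label and the multiset of its neighbours' positions depend only on $p$, and those positions are at most $p+1$. By induction on $t$, all vertices at position $p$ have the same colour of level $t$ whenever $p+t<k$. This covers the hubs.

If $p+t\ge k$ and $t<k/2$, then $p>t$, so the ball of radius $t$ contains no hub. If no edge leaves $W_k$ at the tip of this leg, the same ball occurs in one of the lollipops. Otherwise, the ball is a plain path on $2t+1$ vertices, pointed at its centre. That centre has the same colour of level $t$ as a vertex of the triangle. ∎

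*Proof of Lemma 5.* We use induction on $t$, for all vertices at once. If $t\in I(u)$, there is nothing to prove. If $t>\max I(u)$, then $t-1\ge\min I(w)$ for $w=u$ and for every neighbour $w$ of $u$. By induction, all these vertices are quiet at time $t-1$. The update at $u$ therefore receives the same arguments at times $t-1$ and $t$, so $H_{t+1}(u)=H_t(u)$. ∎

*Proof of Proposition 3.* By Lemma 3, only the lower bounds remain.

*Item 1.* Suppose $\mathcal H$ expresses $f_O$ and halts on $U_k$ at time $t<k/2$. Let $G$ be the disjoint union of $U_k$ and $W_k$. By Lemma 4, $G$ and $U_k$ exhibit the same set of colours at each level up to $t$. Hence $\mathcal H$ also halts on $G$ at time $t$. It then gives $z_k$ the same output as a hub of the unmarked lollipop. But $f_O$ accepts the former and rejects the latter.

*Item 2.* Suppose $\mathcal C$ expresses $f_H$ and $T=T_{\mathcal C}$ satisfies $T(n_k)=o(k)$. Since $n_k\ge k$ and $T$ is non-decreasing, also $T(n)=o(n)$. We make three choices in order.

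1. Choose a power of two $k_0\ge8$ such that $T(n_k)\le k/8$ for all $k\ge k_0$.
2. Form $G_0$ from $W_2,W_4,\dots,W_{k_0/2}$ by joining each exit to the next entry with an edge. Choose $q\ge k_0$ with $T(|G_0|+2q+1)\le q$.
3. Put $i=2q+1$ and $K=2^i$. Join $W_{k_0},W_{2k_0},\dots,W_K$ in the same way. Connect the last exit of $G_0$ to the entry of $W_{k_0}$ by a path with plain inner vertices $w_1,\dots,w_{2q+1}$.

Call the resulting graph $G$. Every gadget is embedded in $G$, so $z_k\in\mathrm{Wit}_k$ by Lemma 4. For $4\le k\le K$, walk from $z_{k/2}$ to the adjacent copy of $y$, along the exit leg, across the connection, and along the next entry leg. This gives
$$\mathrm{dist}(z_{k/2},z_k)\le1+k/2+(i+1)+k\le2k+i.$$
Thus $z_2,z_4,\dots,z_K$ is a relay of length $i$, and $f_H(G,z_K)=1$.

Now consider the run of $\mathcal C$ on $G$. A vertex $u$ is quiet at time $t$ if $\chi_{t+1}(G,u)$ occurs in some graph on which $\mathcal C$ converges by time $t$. This yields the following intervals.

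| Vertices | Quiet throughout |
|---|---|
| $G_0$ and $w_1,\dots,w_q$ | $[q,q]$ |
| $w_{q+1}$ | $[k_0/8,\ q]$ |
| $w_{q+2},\dots,w_{2q+1}$ | $[k_0/8,\ k_0/4]$ |
| $W_k$, for $k_0\le k\le K$ | $[k/8,\ k/4]$ |

In the first row, the ball of radius $q+1$ lies in the subgraph induced by $G_0$ and $w_1,\dots,w_{2q+1}$. On this subgraph, $\mathcal C$ converges by time $q$. In the second and third rows, the balls of radius $q+1$ and $k_0/4+1$, respectively, are plain paths extending that far in both directions. They give the colours of the triangle, on which $\mathcal C$ converges by time $k_0/8$. The last row follows from Lemma 4, since $k/4+1<k/2$ and $T(|U_k|)\le k/8$.

The intervals of adjacent vertices intersect. By Lemma 5, the final feature vector of $z_K$ is therefore $H_{K/8}(z_K)$. By Lemma 4, this is also the feature vector at time $K/8$ of a hub of the unmarked lollipop in $U_K$, where the run has converged by then. So $\mathcal C$ gives the two vertices the same output, although $f_H$ accepts the first and rejects the second. ∎

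## 7 MSO-Definable Classifiers

We use the following form of the Feferman–Vaught theorem (see Makowsky 2004). For each quantifier rank, pointed graphs over $X$ have finitely many MSO types. If two disjoint pointed graphs are joined by an edge between their points, and the first point is kept, then the resulting type depends only on the two original types.

*Proof of Theorem 3.* If $\mathrm{rad}_f(n)=\Omega(n)$, then Proposition 1 gives the lower bounds. Theorem 2 gives the upper bounds, since a converging RGNN is output-converging and becomes halting with one more iteration.

Suppose instead that $\liminf\mathrm{rad}_f(n)/n=0$. Then for every $c\in\mathbb N_+$ there are arbitrarily large $r$ with
$$\mathrm{rad}_f(c(r+1))<r.\tag{$*$}$$
Indeed, take $n\ge4c$ with $\mathrm{rad}_f(n)<n/(2c)$, and put $r=\lfloor n/c\rfloor-1$.

We show that $f(G,v)=f(\mathrm{Unf}_r(G,v))$ for one fixed $r$. By (C2), the protocol that computes $\chi_r$ and then stops expresses $f$ in constant time.

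*Chains.* A *chain* $\langle S_0,\dots,S_r\rangle$ consists of disjoint pointed graphs whose points are joined, in order, into a path. It is pointed at the point of $S_0$. Consider MSO types of the rank of a formula defining $f$. Choose $c$ such that every type has a representative with at most $c$ vertices, and fix $r\geq 1$ satisfying $(*)$ for this $c$.

We claim that the value of $f$ on $\langle S_0,\dots,S_r\rangle$ does not depend on $S_r$. Given two chains that differ only in $S_r$, replace every piece by its representative. This preserves the values of $f$. The resulting graphs have at most $c(r+1)$ vertices and the same ball of radius $r-1$. By $(*)$, $f$ agrees on them.

*Creating bridges.* Let $(G,v)$ be arbitrary. By invariance, we may pass to the component of a copy of $v$ in the bipartite double cover of $G$. We may thus assume that $G$ is connected and has no loops. Call a non-backtracking walk from $v$ of length between $1$ and $r$ *bad* if its last edge is not a bridge.

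Suppose a bad walk ends in the edge $e=\{x,y\}$. Form $G_m$ from copies of $G-e$ indexed by $-m,\dots,m$, joining $x$ in each copy to $y$ in the next. This graph is connected. Point it at $v$ in copy $0$. Outside the two extreme copies, the projection to $G$ is bijective on neighbourhoods, so the two pointed graphs have the same unfolding of depth $m$.

Since $|G_m|\le2|G|(m+1)$, by $(*)$ we can choose $m\ge r$ such that $f$ agrees on $G$ and $G_m$. Every new edge between copies is a bridge. Every copy of a bridge of $G$ is also a bridge, because the side of that bridge not containing $e$ acquires no new edges. The non-backtracking walks of length at most $r$ from the two points correspond bijectively, so $G_m$ has fewer bad walks.

*Removing the distant parts.* Repeating this step gives a pointed graph without bad walks that has the same value of $f$ and the same unfolding of depth $r$. All edges on non-backtracking walks of length at most $r$ from its point are bridges. The graph therefore consists of the tree $\mathrm{Unf}_r(G,v)$ with disjoint graphs attached at its vertices of depth $r$.

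Each attachment is the last piece of a chain $\langle S_0,\dots,S_r\rangle$ along the path from the root. We can replace the attachments by single vertices, one at a time, without changing $f$. What remains is $\mathrm{Unf}_r(G,v)$. ∎

## 8 Related Work

The closest work is that of Bollen and Vansummeren (2026), whose models and translations are recalled in Section 3. To our knowledge, no gap in running time between these semantics was known on undirected graphs. Unrestricted networks with stabilising outputs were already known to express all invariant classifiers (Pflueger et al. 2024), and item 3 of Proposition 1 is a timed form of that observation. Bollen et al. (2025) simulate counter machines in simple RGNNs, and Lemma 3 uses the same idea. Rosenbluth and Grohe (2025) simulate algorithms with polynomial overhead in networks that receive the graph size. Bonet (2026) proves limits on the expressiveness of converging networks with set-based aggregation.

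Several of our tools come from distributed computing, where reaching a fixed point is known as silence (Dolev, Gouda and Schneider 1999). Indistinguishability through coverings goes back to Angluin (1980). Rising only when no neighbour lags is the rule of the α-synchroniser (Awerbuch 1985), and the traffic-light protocol follows the same principle. Guessing a smallest network consistent with a view is used by Boldi and Vigna (2002). Theorem 2 combines these ideas with Lamport's stamps to reach an exact fixed point in linear time.

Proposition 2 is similar in spirit to the speed-up of sublogarithmic algorithms for locally checkable labellings by Chang, Kopelowitz and Pettie (2019). Fraigniaud et al. (2013) use large instances whose neighbourhoods all occur in small ones. The principle that a vertex unaware of $n$ must respect the time bound of the smallest graph consistent with its view appears in Balliu et al. (2026) and Cruciani et al. (2026). In those works, a vertex that stops does so irrevocably. A quiet vertex in a converging RGNN can be woken again, which is why we need Lemma 5 and the isolating path. The relay supplies the other half of our separation, a task that global halting solves quickly on every graph.

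## 9 Discussion

Halting and converging RGNNs express the same invariant classifiers on undirected graphs, but no translation can preserve their running times even polynomially. For $g(k)=2k$, our halting network meets both conditions of the traffic-light construction. That construction yields a simple converging network for $f_H$ with time $O(n\log n/\log\log n)$, and by Corollary 1 no other construction achieves $o(n)$.

An exponential gap persists at bounded degree. With $g(k)=2$, Proposition 3 gives a simple network that halts in time $O(\log n)$, and all graphs in its lower bound have degree at most five. This threshold is also sharp. By Propositions 1 and 2, halting time $o(\log n)$ implies constant converging time on every class of bounded degree.

Proposition 2 needs undirected edges, because requests must reach the vertices that hold the information. On directed graphs, where vertices read from their out-neighbours, it fails. Take any unbounded non-decreasing $\alpha:\mathbb N\to\mathbb N$, and ask whether a marked vertex is reachable from $v$ within $\alpha(\deg v)$ steps. A halting network answers this in time $\alpha(n)+O(1)$. Suppose a converging network took time below $m$ on the directed paths with $m+1$ vertices whose last vertex is marked or plain, the others being plain. The first vertex would then have identical runs on both paths. So would a new vertex pointing to it and to sufficiently many plain sinks, although its correct outputs differ.

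Our results have three limitations. The converging networks of Section 5 use unrestricted aggregation and combination functions, so their bounds count iterations and not the work within an iteration. The lower bound in item 2 of Theorem 1 is proved for infinitely many $n$, whereas that of item 3 holds for all large $n$. Finally, item 2 holds on connected graphs, since converging time is a maximum over components, but our arguments that constrain halting networks use disjoint unions.

For unrestricted networks, the cost of converging stops at linear time. We leave open whether, between *simple* networks on undirected graphs, a multiplicative overhead remains necessary when the halting time is superlinear.

## References

Angluin, D. 1980. Local and global properties in networks of processors. In *Proceedings of STOC*, 82–93.

Awerbuch, B. 1985. Complexity of network synchronization. *Journal of the ACM* 32(4):804–823.

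Balliu, A.; Brandt, S.; Kuhn, F.; Olivetti, D.; Picavet, T.; and Schmid, G. 2026. The distributed complexity landscape on trees depends on the knowledge about the network size. arXiv:2605.12787.

Boldi, P., and Vigna, S. 2002. Universal dynamic synchronous self-stabilization. *Distributed Computing* 15(3):137–153.

Bollen, J., and Vansummeren, S. 2026. On halting vs converging in recurrent graph neural networks. arXiv preprint.

Bollen, J.; Van den Bussche, J.; Vansummeren, S.; and Virtema, J. 2025. Halting recurrent GNNs and the graded μ-calculus. In *Proceedings of KR*, 175–184.

Bonet, B. 2026. Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932.

Chang, Y.-J.; Kopelowitz, T.; and Pettie, S. 2019. An exponential separation between randomized and deterministic complexity in the LOCAL model. *SIAM Journal on Computing* 48(1):122–143.

Cruciani, A.; Das, A.; Equi, M.; Lievonen, H.; Luong-Le, D.; Modanese, A.; and Suomela, J. 2026. Is a LOCAL algorithm computable? arXiv:2602.21022.

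Dolev, S.; Gouda, M. G.; and Schneider, M. 1999. Memory requirements for silent stabilization. *Acta Informatica* 36(6):447–462.

Erdős, P., and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe* 12:251–257.

Fraigniaud, P.; Göös, M.; Korman, A.; and Suomela, J. 2013. What can be decided locally without identifiers? In *Proceedings of PODC*. arXiv:1302.2570.

Grohe, M. 2021. The logic of graph neural networks. In *Proceedings of LICS*, 1–17.

Krebs, A., and Verbitsky, O. 2015. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. In *Proceedings of LICS*, 689–700.

Lamport, L. 1978. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM* 21(7):558–565.

Makowsky, J. A. 2004. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic* 126:159–213.

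Pflueger, M.; Tena Cucala, D.; and Kostylev, E. V. 2024. Recurrent graph neural networks and their connections to bisimulation and logic. In *Proceedings of AAAI*, 14608–14616.

Rosenbluth, E., and Grohe, M. 2025. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291.

Scarselli, F.; Gori, M.; Tsoi, A. C.; Hagenbuchner, M.; and Monfardini, G. 2009. The graph neural network model. *IEEE Transactions on Neural Networks* 20(1):61–80.
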